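# Which Graphs Allow Near-Optimal Phase Retrieval of Sparse Vectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many imaging devices record the intensity of a linear measurement and lose its phase. The polarization method restores relative phases along the edges of a graph. With Gaussian vectors on the vertices of an expander, order $k\log M$ intensities allow efficient recovery of all $k$-sparse vectors in $\mathbb C^M$. With no edges, the known stable methods need about $k^2$. We treat every graph in between by assigning to it an effective number of linear measurements. A convex procedure succeeds once this number exceeds a constant times $k\log M$. For $k\le M^{0.49}$, low-degree polynomials fail below a smaller constant times $k\log M$. For exact data, the resulting threshold is $k^{3/2}$ on a cycle and $k^{4/3}$ on a square grid, up to logarithms. For noisy data, no planar graph of bounded degree improves on $k^2\log M$, while any graph with $r$ small Laplacian eigenvalues needs only $O(k\log M+k\sqrt{r\log M})$ vertices.

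## 1. Introduction

Detectors in crystallography and optics respond to the intensity of a wave but not to its phase. The data they provide about a signal $x\in\mathbb C^M$ are modeled as
$$z_\ell=|\varphi_\ell^*x|^2+\nu_\ell,\qquad \ell=1,\dots,N,\tag{1}$$
where $\nu$ is noise. Phase retrieval asks for an estimate $\hat x$ for which $\operatorname{dist}(\hat x,x)=\min_\theta\|\hat x-e^{\mathrm i\theta}x\|$ is small.

Suppose that $x$ is $k$-sparse and the $\varphi_\ell$ are independent Gaussian vectors. Then $O(k\log(eM/k))$ measurements determine $x$ stably [13, 14], but the known efficient and stable methods need about $k^2$. Li and Voroninski [3] showed that sparse PhaseLift has this requirement (see also [4]). Further evidence for the barrier comes from low-degree polynomials [5] and average-case reductions [6].

Designed measurements do better. The polarization method [1] places a vector on each vertex of a graph and adds three measurements per edge, which reveal a relative phase. Bandeira and Mixon [2] took Gaussian vertex vectors and an expander of large degree, and obtained stable recovery with $N=O(k\log M)$. Two-stage designs later reached $O(k\log(eM/k))$ [7, 8].

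Independent Gaussian measurements are the design of [2] on a graph with no edges. The two sample sizes therefore belong to the two ends of one family. Other members of this family, such as cycles and grids, arise when one interferes neighboring sensors.

Without sparsity, the role of the graph is well studied. Demanet and Jugnon [9] bound the error of a lifted program in terms of a spectral gap. Band graphs are treated in [10], groups of coherent measurements in [11], and higher Laplacian eigenvalues in Gabor phase retrieval in [12]. With sparsity the question changes, because the vertex measurements already determine the signal and the edges serve only to make the computation feasible. We have not found the following problem in the literature.

**Problem 1.** *Given a graph with Gaussian vectors on its vertices, decide whether its polarization measurements allow efficient recovery of all $k$-sparse signals.*

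Our main contribution, Theorem 13, is a criterion that applies to every graph. A vertex whose phase is tied to $b$ vertices is worth $\min\{b/k,1\}$ linear measurements, and the total must reach order $k\log M$. Above this threshold a convex procedure succeeds, and below it low-degree polynomials fail. The table gives the threshold number of vertices for fixed $p$ and $\log^pM\le k\le M^{0.49}$.

| Graph | Exact data | Small constant relative noise |
|---|---|---|
| No edges | $k^2\log M$ | $k^2\log M$ |
| Cycle ($p=1$) | $k^{3/2}\log^{1/2}M$ | $k^2\log M$ |
| $p$-dimensional torus | $k\,(k\log M)^{1/(p+1)}$ | $k^2\log M$ |
| Expander | $k\log M$ | $k\log M$ |

The two bounds also match in the tradeoff between measurements and running time. For expanders, the theorem improves the number of measurements and the error bound of [2], at the cost of solving a semidefinite program.

Our lower bounds concern low-degree polynomials [15] and sparse PhaseLift, not all polynomial-time algorithms. The distinction matters most for exact data, where lattice reduction is known to beat such bounds in related problems [16].

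Several ingredients are borrowed. The time tradeoff and the robust use of a semidefinite program follow work on sparse PCA [17, 18]. Lemma 7 is in the spirit of the local-to-global correlation argument of [19]. The refinement step is a penalized version of SparsePhaseMax [21], which builds on [22].

## 2. Polarization on an Arbitrary Graph

Let $G=(V,E)$ have $n$ vertices and degrees at most $d\ge1$. Orient the edges arbitrarily and put $\zeta=e^{2\pi\mathrm i/3}$. We measure with $\varphi_i$ for $i\in V$, and with $\varphi_i+\zeta^t\varphi_j$ for $ij\in E$ and $t=0,1,2$. Thus $N\le(1+3d/2)n$.

Let $A$ be the matrix with rows $\varphi_i^*$. For Hermitian $Y$, let $\mathcal P(Y)$ be the vector with entries $Y_{ii}$ and $Y_{ii}+Y_{jj}+2\operatorname{Re}(\zeta^tY_{ij})$. Then (1) reads $z=\mathcal P(yy^*)+\nu$ with $y=Ax$. We use the averages
$$\|\nu\|_G=\frac1n\sum_{i}|\nu_i|+\frac1{3dn}\sum_{ij\in E,\,t}|\nu_{ij,t}|,\qquad [Y]_G=\frac1n\sum_i|Y_{ii}|+\frac1{dn}\sum_{ij\in E}|Y_{ij}|.$$
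The polarization identity $Y_{ij}=\frac13\sum_t\zeta^{-t}\mathcal P(Y)_{ij,t}$ and Cauchy–Schwarz give
$$[Y]_G\le\|\mathcal P(Y)\|_G,\qquad [uv^*]_G\le\tfrac2n\|u\|\|v\|.\tag{2}$$

A graph can lose phase information in two ways. First, a sparse signal can be orthogonal to about $k$ vertex vectors, which deletes those vertices. Second, small errors on the edges can conceal a phase that drifts slowly across the graph. The next definition measures the second effect.

Let $L$ be the combinatorial Laplacian divided by $d$, so that $0\preceq L\preceq2I$ and $L_{ii}\le1$. A *correlation matrix* is a positive semidefinite matrix $K$ with unit diagonal. If $K$ is the Gram matrix of vectors $\xi_i$, then $\operatorname{tr}(LK)=\frac1d\sum_{ij\in E}\|\xi_i-\xi_j\|^2$.

**Definition 2 (Coherence size).** For $0<\varepsilon\le1$, set
$$b_\varepsilon=\min\{\|K\|:\ K\text{ a correlation matrix with }\operatorname{tr}(LK)\le\varepsilon n\}.$$

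We have $1\le b_\varepsilon\le n$. Taking real parts shows that some minimizer is real.

**Definition 3 (Effective number of measurements).** Fix an integer $1\le s\le k$, and let $\beta(h)=\min\{sh/k,1\}$. Set
$$m_0=\min_{F\subseteq V,\ |F|\le k}\ \sum_{\Gamma}|\Gamma|\,\beta(|\Gamma|),\qquad m_\varepsilon=n\,\beta(b_\varepsilon)\quad(0<\varepsilon\le1),$$
where $\Gamma$ ranges over the connected components of $G-F$.

The label $0$ refers to exact data. The *level* $s$ allows running time $M^{O(s)}$, and the main case is $s=1$.

**Proposition 4.** *Let $r(\lambda)$ be the number of eigenvalues of $L$ below $\lambda$.*

1. *We have $b_\varepsilon\ge n/(2r(2\varepsilon))$. If $G$ is vertex-transitive, then also $b_\varepsilon\le n/r(\varepsilon)$.*
2. *If deleting at most $\varepsilon dn/2$ edges leaves components of size at most $h$, then $b_\varepsilon\le h$.*
3. *For the torus $\mathbb Z_\ell^p$ with $n\ge2k$ and $s=1$, we have $m_0\asymp\min\{n,(n/k)^{p+1}\}$, with constants depending only on $p$.*

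*Proof.* (1) Let $P_\lambda$ be the spectral projection of $L$ onto $[0,\lambda)$. Every feasible $K$ satisfies $2\varepsilon\operatorname{tr}((I-P_{2\varepsilon})K)\le\varepsilon n$. Hence $n/2\le\operatorname{tr}(P_{2\varepsilon}K)\le r(2\varepsilon)\|K\|$. In the transitive case $P_\varepsilon$ has constant diagonal, so $nP_\varepsilon/r(\varepsilon)$ is feasible.

(2) Take $K$ block diagonal, with an all-ones block on each component.

(3) Delete $\lfloor k/(p\ell^{p-1})\rfloor$ evenly spaced hyperplanes in each direction. Every remaining component has at most $(2pn/k)^p$ vertices, also when no hyperplane is deleted. This gives the upper bound.

Conversely, a set $\Gamma$ of at most $n/2$ vertices has at least $|\Gamma|^{1-1/p}$ boundary edges [24]. The components of $G-F$ have at most $2pk$ boundary edges in total. Put $h=\min\{(n/(8pk))^p,k\}$. The components of size at most $h$ then contain at most $2pk\,h^{1/p}\le n/4$ vertices. At least $n/4$ vertices lie in larger components, so $m_0\ge nh/(4k)$. ∎

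For an expander and small $\varepsilon$, part 1 gives $b_\varepsilon\ge n/2$. For a torus, part 2 gives $b_\varepsilon=O(1/\varepsilon)^p$.

A planar graph splits into pieces of size at most $h$ after the deletion of $O(n/\sqrt h)$ vertices [25]. Hence every planar graph has $b_\varepsilon=O(\varepsilon^{-2})$, and none has $m_0$ of larger order than the square grid.

Finally, consider the Cartesian product of a cycle with an expander on $h$ vertices. Parts 1 and 2 give $h/2\le b_\varepsilon=O(h/\varepsilon)$ for small $\varepsilon$. So all intermediate coherence sizes occur among connected graphs of bounded degree.

## 3. Sparse Recovery Algorithm

Synchronization may be unable to estimate the vertex phases on a general graph. We instead use a lifted program to find a vector that is weakly correlated with $x$, and then refine it.

Let $\|X\|_{(s)}$ be the minimum of $\sum_j\|X_j\|_*$ over all decompositions $X=\sum_jX_j$ in which each $X_j$ is supported on an $s\times s$ submatrix. Here $\|\cdot\|_*$ is the nuclear norm. This norm is taken from [20], and for $s=1$ it is the entrywise $\ell_1$ norm. Put
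$$\mathcal K_s=\{X\succeq0:\ \operatorname{tr}X\le1,\ \|X\|_{(s)}\le\lceil k/s\rceil\}.$$
If $x$ is a unit $k$-sparse vector, splitting its support into $\lceil k/s\rceil$ parts shows that $xx^*\in\mathcal K_s$. Let $\tau=\frac1n\sum_{i\in V}z_i$, which estimates $\|x\|^2$.

> **Algorithm 1 (Lifting).** Output a minimizer $\hat X$ of $\|\mathcal P(AXA^*)-z\|_G$ over $X\in\frac32\tau\,\mathcal K_s$.

> **Algorithm 2 (Anchored refinement).** Given a unit vector $u$ and $0<\alpha\le1$, put $\mu=2^{13}\alpha^{-4}$. Over $\|v\|\le2\sqrt\tau$, maximize
> $$\operatorname{Re}(u^*v)-\frac{\alpha}{4\sqrt k}\|v\|_1-\frac{\mu}{n\sqrt\tau}\sum_{i\in V}\big(|(Av)_i|^2-z_i\big)_+.$$
> Output the maximizer with all but its $k$ largest entries set to zero.

**Measurement Design**

- Take any graph $G$.
- Draw the entries of $A$ independently from $\mathbb C\mathcal N(0,1)$, and form the edge vectors as in Section 2.

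**Recovery Procedure**

- If $\tau\le0$, return $0$. Otherwise run Algorithm 1.
- Run Algorithm 2 on each vector of an orthonormal eigenbasis of $\hat X$. Use $\alpha=2^{-10}\varepsilon$ if $\varepsilon>0$, and $\alpha=2^{-10}$ for exact data.
- Return the candidate $v$ that minimizes $\frac1n\sum_{i\in V}\big||(Av)_i|^2-z_i\big|$.

These convex programs have size polynomial in $N$ and $M^s$, and we treat them as solved exactly. The procedure commutes with scaling, so the proofs assume $\|x\|=1$.

## 4. Recovery Guarantees and Obstructions

Throughout, $M\ge2$, the symbols $c,C$ denote absolute constants, and $\sigma=\|\nu\|_G$. We use standard concentration inequalities and net estimates from [26].

### 4.1 Guarantees for refinement

Put $\pi(u,v)=\frac1n\sum_i\big(\operatorname{Re}\overline{(Au)_i}(Av)_i\big)_+$.

**Lemma 5.** *Let $R\ge2$ and $0<\delta\le1/20$. There is $C'$, polynomial in $R/\delta$, such that the following holds with probability at least $1-e^{-n/C'}$ whenever $n\ge C'k\log(eM/k)$. For all unit $u,v$ with $\|u\|_1,\|v\|_1\le R\sqrt k$ and $u^*v$ real,*
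$$\big|\pi(u,v)-\tfrac14(1+u^*v)^2\big|\le\delta.$$

*Proof.* If $u^*v$ is real, then $u+v\perp u-v$. So $\operatorname{Re}\overline{(Au)_i}(Av)_i$ is distributed as $aE_1-(1-a)E_2$, where $a=(1+u^*v)/2$ and $E_1,E_2$ are independent standard exponentials. Its positive part has mean $a^2$. It remains to bound $|\pi-\mathbb E\pi|$ uniformly.

Put $\gamma=\delta/25$ and $k'=\min\{M,\lceil R^2k/\gamma^2\rceil\}$. Take a $\gamma$-net of the unit ball in each coordinate subspace of dimension $k'$. By Bernstein's inequality and a union bound, $|\pi-\mathbb E\pi|\le\gamma$ on all pairs of net points, with the stated probability. Taking equal points gives $\|Aw\|\le2\sqrt n\|w\|$ for all $k'$-sparse $w$.

Split $u$ into blocks of $k'$ entries in order of decreasing magnitude. The blocks after the first have norms summing to at most $\gamma$. Hence some net point $u_0$ satisfies $\|u-u_0\|\le2\gamma$ and $\|A(u-u_0)\|\le4\gamma\sqrt n$, and moreover $\|Au\|\le3\sqrt n$. Do the same for $v$. By Cauchy–Schwarz, passing to $(u_0,v_0)$ changes $\pi$ by at most $20\gamma$ and $\mathbb E\pi$ by at most $4\gamma$. ∎

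Let $\mathcal U$ be the event of Lemma 5 for $R=7/\alpha$ and $\delta=1/\mu$. On $\mathcal U$ we have $\|Au\|\le1.1\sqrt n\|u\|$ for all $4k$-sparse $u$. If $\sigma\le1/4$, we also have $\frac23\le\tau\le\frac43$.

For $2k$-sparse $v,x$ with $x^*v$ real, applying the lemma to $v+x$ and $\pm(v-x)$ gives
$$0.4\,\|v+x\|\|v-x\|\le\frac1n\sum_i\Big||(Av)_i|^2-|(Ax)_i|^2\Big|\le1.1\,\|v+x\|\|v-x\|.\tag{3}$$
Estimates of this type appear in [13, 14].

**Proposition 6.** *Assume $\mathcal U$ and $\sigma\le1/4$. If some vector $u$ of the eigenbasis has $|u^*x|\ge\alpha$, then $\operatorname{dist}(\hat x,x)\le225\mu\sigma/\alpha$.*

*Proof.* Let $v$ be the maximizer for the anchor $u$, before truncation. Rotate $x$ so that $x^*v\ge0$. Put $h=v-x$, $S=\operatorname{supp}x$ and $\mu'=\mu/\sqrt\tau$. Note that
$$\big(|(Av)_i|^2-z_i\big)_+\ge2\big(\operatorname{Re}\overline{(Ax)_i}(Ah)_i\big)_+-|\nu_i|.$$
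Comparing $v$ with the rotation of $x$ that is best aligned with $u$ gives
$$\frac{\alpha}{4\sqrt k}\|h_{S^c}\|_1+2\mu'\pi(x,h)\le|u^*v|-|u^*x|+\frac\alpha4\|h\|+2\mu'\sigma.\tag{4}$$

Suppose that $\|h\|>8\mu'\sigma/\alpha$. The right side of (4) is then at most
$$|u^*v|-|u^*x|+\tfrac\alpha2\|h\|\le\tfrac32\|h\|.$$
It follows that $\|h\|_1\le7\sqrt k\|h\|/\alpha$ and $\pi(x,h)\le\|h\|/\mu$. For the real number $a=x^*h/\|h\|$, Lemma 5 gives $(1+a)^2/4\le2/\mu$, that is, $1+a\le\alpha^2/32$.

Therefore $v=(1+a\|h\|)x+h_\perp$, with $1+a\|h\|\ge0$ and $\|h_\perp\|\le\alpha\|h\|/4$. Consequently
$$|u^*v|-|u^*x|\le-\tfrac{31}{32}\alpha\|h\|+\tfrac14\alpha\|h\|<-\tfrac12\alpha\|h\|.$$
This makes the right side of (4) negative, a contradiction. Hence $\|h\|\le10\mu\sigma/\alpha$.

Truncation at most doubles the error, and all candidates have norm at most $3$. By (3), the middle term of (3) is at most $88\mu\sigma/\alpha$ for this candidate. For the selected candidate it is at most $88\mu\sigma/\alpha+2\sigma$. Now apply the lower bound in (3), noting that $\|\hat x+x\|\ge1$ once the phases are aligned. ∎

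### 4.2 Guarantees for lifting

We find a matrix $B$ of small trace that has a large inner product with every lifted solution consistent with the data. We then show that only a solution correlated with $x$ can have this property.

**Lemma 7.** *Let $\varepsilon>0$ and $b=b_\varepsilon>2$. There is $W$ with $0\preceq W\preceq I$ and $\operatorname{tr}W\le2n/b$ such that $\operatorname{tr}(WK)\ge\varepsilon n/2$ for every correlation matrix $K$ with $\operatorname{tr}(LK)\le\varepsilon n/2$.*

*Proof.* Both $W$ and $K$ range over compact convex sets. By the minimax theorem, we may let $W$ depend on $K$.

Let $W$ be the spectral projection of $K$ onto the eigenvalues above $b/2$. Its rank is at most $2n/b$. Put $K_1=WK$, and suppose that $\operatorname{tr}K_1\le\varepsilon n/2$. Then $K'=K-K_1+\operatorname{Diag}(K_1)$ is a correlation matrix with
$$\operatorname{tr}(LK')\le\operatorname{tr}(LK)+\operatorname{tr}K_1\le\varepsilon n,\qquad\|K'\|\le b/2+1<b.$$
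This contradicts the definition of $b$. ∎

For $\varepsilon>0$, set $\theta=\varepsilon/128$ and $\eta=2^{-12}\varepsilon^2$. Call $y\in\mathbb C^n$ *typical* if at most $2\theta n$ entries satisfy $|y_i|^2<\theta$ and at least $\eta n$ entries satisfy $|y_i|^2\ge5$. A standard complex Gaussian vector is typical with probability at least $1-2e^{-c\eta n}$.

**Lemma 8.** *For each typical $y$ there is $B$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\le\min\{\eta n,2n/b_\varepsilon\}$ such that*
$$Y\succeq0,\quad[Y-yy^*]_G\le\eta\quad\Longrightarrow\quad\operatorname{tr}(BY)\ge4\eta n.$$

*Proof.* Suppose first that $b_\varepsilon<2/\eta$. Take for $B$ the multiple of the coordinate projection onto $\{i:|y_i|^2\ge5\}$ that has trace $\eta n$. Then $\operatorname{tr}(BY)\ge5\eta n-\eta n$.

Now suppose that $b_\varepsilon\ge2/\eta$. Let $D$ be diagonal, with $D_{ii}=1/y_i$ if $|y_i|^2\ge\theta$ and $D_{ii}=0$ otherwise. Put $B=\theta D^*WD$, with $W$ from Lemma 7. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\le2n/b_\varepsilon\le\eta n$.

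The matrix $\tilde K=DYD^*$ satisfies $[\tilde K-\mathbf 1\mathbf 1^*]_G\le\eta/\theta+4\theta=\varepsilon/16$. With $e=\sum_i|\tilde K_{ii}-1|$, it follows that
$$\operatorname{tr}(L\tilde K)+e\le2n\,[\tilde K-\mathbf 1\mathbf 1^*]_G\le\varepsilon n/8.$$
Write $\tilde K=\tilde\Xi\tilde\Xi^*$. Obtain $\Xi$ by normalizing the rows of $\tilde\Xi$, replacing zero rows by arbitrary unit vectors. Then $\|\Xi-\tilde\Xi\|_F^2\le e$, and so
$$\|L^{1/2}\Xi\|_F\le\sqrt{\operatorname{tr}(L\tilde K)}+\sqrt{2e}\le\sqrt{3\varepsilon n/8}.$$
Lemma 7 therefore applies to $\Xi\Xi^*$, and
$$\|W^{1/2}\tilde\Xi\|_F\ge\sqrt{\varepsilon n/2}-\sqrt{\varepsilon n/8}=\sqrt{\varepsilon n/8}.$$
Thus $\operatorname{tr}(BY)=\theta\operatorname{tr}(W\tilde K)\ge\theta\varepsilon n/8=4\eta n$. ∎

**Lemma 9.** *Fix a unit vector $x_0$ and numbers $m,r>0$. Let $B$ be a function of $y_0=Ax_0$ with $0\preceq B\preceq I$, $\operatorname{tr}B\le m$ and $\|B\|_F^2\le r$. Assume that*
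$$m\ge C\big(k\log M+k\sqrt{(r/s)\log M}\big),$$
*or that $s=1$ and $m\ge C\operatorname{tr}(B)\,k\log(eM/k)$. Then, with probability at least $1-2e^{-m/32}$, every $X\in2\mathcal K_s$ with $\operatorname{tr}(BAXA^*)\ge4m$ satisfies*
$$\|X^{1/2}x_0\|\ge\frac{\sqrt m}{4\|B^{1/2}y_0\|+8\sqrt m}.$$

*Proof.* Let $y'$ be an independent standard Gaussian vector, and put $A'=A+(y'-y_0)x_0^*$. Then $A'$ is a standard Gaussian matrix independent of $y_0$. Condition on $y_0$, and put
$$\Psi=\sup_{X\in2\mathcal K_s}\|B^{1/2}A'X^{1/2}\|_F.$$
We claim that $\mathbb E\Psi^2\le9m/4$.

Let $H=A'^*BA'-\operatorname{tr}(B)I$. For a fixed unit $u$, Bernstein's inequality gives $|u^*Hu|\le C(\sqrt{rt}+t)$ with probability at least $1-2e^{-t}$. A net on each support of size at most $2s$ then gives
$$\mathbb E\max_{|T|\le2s}\|H_{T,T}\|\le C\big(\sqrt{rs\log M}+s\log M\big).$$
Since $\Psi^2\le2m+(4k/s)\max_T\|H_{T,T}\|$, the claim follows under the first assumption.

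For the second assumption, split a vector $g$ into its $k$ largest entries $g'$ and the rest $g''$. For $X\in\mathcal K_1$,
$$\sqrt{g^*Xg}\le\|g'\|+\sqrt k\|g''\|_\infty\le2\|g'\|.$$
A standard Gaussian $g$ has $\mathbb E\|g'\|^2\le Ck\log(eM/k)$. Diagonalizing $B$ gives $\mathbb E\Psi^2\le C\operatorname{tr}(B)k\log(eM/k)$, which proves the claim.

The function $\Psi$ is $\sqrt2$-Lipschitz in $A'$. By Gaussian concentration, $\Psi\le\frac74\sqrt m$ and $\|B^{1/2}y'\|\le2\sqrt m$ with the stated probability. The conclusion follows from
$$2\sqrt m\le\|B^{1/2}AX^{1/2}\|_F\le\Psi+\|B^{1/2}(y_0-y')\|\,\|X^{1/2}x_0\|.\qquad∎$$

Write $C_\varepsilon$ for a sufficiently large constant that is polynomial in $1/\varepsilon$ when $\varepsilon>0$, and absolute when $\varepsilon=0$.

**Proposition 10.** *Suppose that $m_\varepsilon\ge C_\varepsilon k\log M$. If $\varepsilon>0$ and $s=1$, one may assume $b_\varepsilon\ge C_\varepsilon k\log(eM/k)$ instead. With probability at least $1-e^{-m_\varepsilon/C_\varepsilon}$, the event $\mathcal U$ and the following both hold. For every unit $k$-sparse $x$ and all noise with $\sigma\le\eta/4$ (or $\sigma=0$, if $\varepsilon=0$), every orthonormal eigenbasis of $\hat X$ contains a vector $u$ with $|u^*x|\ge\alpha$.*

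*Proof.* Since $n\ge m_\varepsilon$ and $n\ge b_\varepsilon$, Lemma 5 allows us to assume $\mathcal U$. Then $xx^*$ is feasible in Algorithm 1, and $\hat X\in2\mathcal K_s$. For $Y=A\hat XA^*$ and $y=Ax$, (2) gives $[Y-yy^*]_G\le2\sigma$. Since $\operatorname{tr}\hat X\le2$, it suffices to prove that $\|\hat X^{1/2}x\|\ge\sqrt2\,\alpha$.

*Noisy data.* Take an $(\eta/32)$-net of the unit sphere on each support of size $k$. In total there are at most $\binom Mk(96/\eta)^{2k}$ points. For each net point $x_0$, choose $B$ from Lemma 8 for $y_0=Ax_0$, and take $B=0$ if $y_0$ is not typical.

Lemma 9 applies with $m=\eta n$ and $r=2n/b_\varepsilon$. Indeed, $n\ge m_\varepsilon$ and $nb_\varepsilon s\ge km_\varepsilon$ give its first assumption, and the alternative hypothesis on $b_\varepsilon$ gives its second. By a union bound, at all net points $y_0$ is typical and the conclusion of Lemma 9 holds.

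Choose $x_0$ near $x$ on the same support. By (2), $[yy^*-y_0y_0^*]_G\le\eta/2$, and so $[Y-y_0y_0^*]_G\le\eta$. Lemmas 8 and 9, together with $\|y_0\|\le1.1\sqrt n$, give $\|\hat X^{1/2}x_0\|\ge\sqrt\eta/5$. Hence $\|\hat X^{1/2}x\|\ge\sqrt\eta/6\ge\sqrt2\,\alpha$.

*Exact data.* Use nets of mesh $1/(300\sqrt k)$. Fix a net point $x_0$ and a set $F$ with $|F|\le k$. Put $v=Ax_0$. Summing over the components $\Gamma$ of $G-F$, define
$$m_F=\sum_\Gamma|\Gamma|\beta(|\Gamma|)\ge m_0,\qquad B_0=\sum_{\Gamma:\ \|v_\Gamma\|^2\ge6}\beta(|\Gamma|)\frac{v_\Gamma v_\Gamma^*}{\|v_\Gamma\|^2}.$$
Then $v^*B_0v\ge6\operatorname{tr}B_0$. Moreover, Chernoff's inequality shows that, with probability at least $1-e^{-cm_0}$,
$$v^*B_0v\ge6\sum_\Gamma\beta(|\Gamma|)\,\#\{i\in\Gamma:|v_i|^2\ge6\}\ge\frac{6m_F}{1000}.$$

Put $m=m_0/1000$. On this event, scale $B_0$ to a matrix $B$ with $v^*Bv=6m$, and otherwise take $B=0$. The scaling factor is at most $m_0/m_F\le1$. Thus $\operatorname{tr}B\le m$ and $\|B\|_F^2\le sm_0/k$, and Lemma 9 applies.

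Since $m_0\ge(n-k)/k$, we have $n\le2km_0$. The logarithm of the number of pairs $(x_0,F)$ is therefore at most $Ck\log M+k\log(m_0/k)$. A union bound makes these conclusions hold for all pairs.

Almost surely every $k\times k$ submatrix of $A$ is invertible. So $F=\{i:y_i=0\}$ has fewer than $k$ elements. Write $Y$ as a Gram matrix of vectors $w_i$. Since $Y$ agrees with $yy^*$ on vertices and edges, $\|w_i/y_i-w_j/y_j\|^2=0$ on every edge of $G-F$. Hence $Y_{\Gamma,\Gamma}=y_\Gamma y_\Gamma^*$ on every component.

Take $x_0$ near $x$ on the same support, and let $B$ be the matrix for $(x_0,F)$. It is block diagonal over the components, so
$$\sqrt{\operatorname{tr}(BY)}=\|B^{1/2}y\|\ge\sqrt{6m}-\frac{1.1\sqrt n}{300\sqrt k}\ge2\sqrt m.$$
Lemma 9 gives $\|\hat X^{1/2}x_0\|\ge1/18$, and so $\|\hat X^{1/2}x\|\ge1/20$. ∎

### 4.3 Obstructions

We now construct instances in which the phases are hidden. Assume $2k\le M$.

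- If $\varepsilon=0$, let $F$ attain $m_0$. Let $\omega$ be constant on each component of $G-F$, with independent uniform values on the unit circle.
- If $\varepsilon>0$, let $F=\emptyset$ and let $K$ be a real minimizer in Definition 2. Put $\omega_i=g_i/|g_i|$, where $\operatorname{Re}g$ and $\operatorname{Im}g$ are independent $\mathcal N(0,K/2)$ vectors.

In both cases the law of $\omega$ is invariant under a global rotation.

Write $A_F$ for the rows of $A$ in $F$. For each set $S$ of $2k$ coordinates, choose a unit vector $x_S$ supported on $S$, as a measurable function of $A_F$, such that
$$A_Fx_S=0,\qquad\|x_S\|_\infty^2\le1/k.$$
To do so, normalize an extreme point of $\{v\in\mathbb C^S:A_Fv=0,\ \|v\|_\infty\le1\}$. Such a point has at most $|F|\le k$ entries of modulus below one, since otherwise a nonzero kernel vector would be supported on those entries.

We define two laws for a pair $(A,w)$. In both, $A$ is standard Gaussian and $w_F=0$.

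- Under $\mathbb P$, draw $\omega$ and a uniform $S$, independently of each other and of $A$. Put $x=x_S$, $y=Ax$ and $w_i=\omega_iy_i$ for $i\notin F$.
- Under $\mathbb Q$, the entries of $w$ outside $F$ are standard Gaussian and independent of $A$.

**Lemma 11.** *Under $\mathbb P$, the vector $z=\mathcal P(ww^*)$ is a measurement of $x$ with $\mathbb E\|\nu\|_G\le9\sqrt\varepsilon$. If $n\ge Ck\log M$, an estimator that is within $1/20$ of $x$ with probability $q$ yields a test. This test accepts with probability at least $q-e^{-cn}$ under $\mathbb P$, and at most $e^{-cn}$ under $\mathbb Q$.*

*Proof.* The vertex noise is zero. On an edge outside $F$, the noise has modulus at most $2|y_i||y_j||\omega_i-\omega_j|$, and on an edge meeting $F$ it is zero. So $\nu=0$ when $\varepsilon=0$.

Otherwise, put $\Delta_{ij}^2=2(1-K_{ij})$. Write $g_j=K_{ij}g_i+(1-K_{ij}^2)^{1/2}g'$, with $g'$ independent of $g_i$. We have $|\omega_i-\omega_j|\le2|g_i-g_j|/|g_i|$ and $\mathbb E|g'|\,\mathbb E|g_i|^{-1}=\pi/2$. Hence
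$$\mathbb E|\omega_i-\omega_j|\le\Delta_{ij}^2+\pi\Delta_{ij}\le6\Delta_{ij}.$$
By Cauchy–Schwarz, $\mathbb E\|\nu\|_G\le\frac{12}{dn}\sum_{ij}\Delta_{ij}\le9\sqrt\varepsilon$.

For the test, truncate the estimate to a $2k$-sparse vector $v$. Accept if the average of $\big||(Av)_i|^2-|w_i|^2\big|$ over $i\notin F$ is at most $0.3$. Under $\mathbb P$, (3) bounds this average by $0.24$ whenever the estimator succeeds. Under $\mathbb Q$, append $w$ to $A$ as an extra column. Applying (3) to $(v,0)$ and $e_{M+1}$ shows that the average is at least $0.4$ for every $v$. ∎

We use the following case of a theorem of Chen, Dafnis and Paouris [23, Theorem 1(i)]. Suppose $g_1,\dots,g_n$ are jointly centered Gaussian vectors whose covariance is at most $b$ times its block diagonal. Then, for nonnegative measurable $f_i$,
$$\mathbb E\prod_if_i(g_i)\le\prod_i\big(\mathbb Ef_i(g_i)^b\big)^{1/b}.\tag{5}$$

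**Lemma 12.** *If $\omega'$ is an independent copy of $\omega$ and $0\le t\le1/2$, then*
$$\mathbb E\prod_{i\notin F}|1-t\omega_i\overline{\omega'_i}|^{-2}\le\exp\big(3m_\varepsilon(kt^2/s+t)\big).$$

*Proof.* For $\chi$ uniform on the circle, $-2\log|1-t\chi|$ has mean zero. It is at most $3t$, and it ranges over an interval of length at most $4t\log3$. By Hoeffding's lemma, for $h\ge1$,
$$\mathbb E|1-t\chi|^{-2h}\le\exp\big(3h\min\{ht^2,t\}\big)\le\exp\big(3h\beta(h)(kt^2/s+t)\big).$$
If $\varepsilon=0$, multiply these bounds over the components, with $h=|\Gamma|$. If $\varepsilon>0$, condition on $\omega'$ and apply (5) with $h=b=b_\varepsilon$, which is allowed because $K\preceq b_\varepsilon I$. ∎

### 4.4 Main Theorem – The threshold for an arbitrary graph

A *test of degree $D$* is a function $f(A,w)\in L^2(\mathbb Q)$ that, for each $w$, is a polynomial of degree at most $D$ in the real and imaginary parts of $A$. Its dependence on $w$, and hence on the data $z$, is unrestricted.

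**Theorem 13.** *Let $G$ be any graph, let $1\le s\le k\le M$, and let $0\le\varepsilon\le1$.*

**(a) Recovery.** *Suppose that $m_\varepsilon\ge C_\varepsilon k\log M$. With probability at least $1-e^{-m_\varepsilon/C_\varepsilon}$, the following holds for all nonzero $k$-sparse $x$. If $\varepsilon=0$, the procedure recovers $x$ from exact data, up to a global phase. If $\varepsilon>0$, then for every noise vector $\nu$,*
$$\operatorname{dist}(\hat x,x)\le C_\varepsilon\frac{\|\nu\|_G}{\|x\|}.$$
*For $\varepsilon>0$ and $s=1$, the hypothesis may be replaced by $b_\varepsilon\ge C_\varepsilon k\log(eM/k)$.*

**(b) Failure of low-degree polynomials.** *Suppose that $\Lambda=\log(M/4k^2)>0$, that $s\le k/4$, and that $m_\varepsilon\le k\Lambda/36$. Then every test $f$ of degree at most $s\Lambda$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\frac{3k}{\sqrt M}\operatorname{Var}_{\mathbb Q}f.$$

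**(c) Failure of sparse PhaseLift.** *Suppose that $s=1$, that $m_\varepsilon\le ck$, and that $M\ge2k+Cn$. With probability at least $0.9$, there are a unit $2k$-sparse $x$ and a matrix $X\succeq0$ with $Xx=0$ such that*
$$\|\mathcal P(A(X-xx^*)A^*)\|_G\le40\varepsilon,\qquad\operatorname{tr}X\le\tfrac12\operatorname{tr}(xx^*),\qquad\|X\|_{(1)}\le\tfrac12\|xx^*\|_{(1)}.$$

*Proof of (a).* Combine Propositions 6 and 10. The only remaining case is $\varepsilon>0$ with $\sigma>\eta/4$. There $\|\hat x\|\le2\sqrt{2+\sigma}$, so the error is at most $4+\sigma\le(16/\eta+1)\sigma$.

*Proof of (b).* Condition on $A_F$. From now on, $A$ and $w$ denote the rows and entries outside $F$. Under $\mathbb P$, the vector $w$ is standard Gaussian and independent of $(x,\omega)$. Given these variables, $A$ is Gaussian conditioned on $(Ax)_i=\overline{\omega_i}w_i$.

Let $H_{\mathbf p,\mathbf q}$ be the orthonormal complex Hermite polynomials, indexed by pairs of multi-indices. They have degree $|\mathbf p|+|\mathbf q|$, and multiplying the argument entrywise by $\omega$ multiplies $H_{\mathbf p,\mathbf q}$ by $\omega^{\mathbf p-\mathbf q}$. For unit $x,x'$,
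$$\mathbb E_A\,H_{\mathbf p,\mathbf q}(Ax)\overline{H_{\mathbf p,\mathbf q}(Ax')}=(x'^*x)^{|\mathbf p|}(x^*x')^{|\mathbf q|}.$$

For fixed $w$ and $x$, the function $u\mapsto\mathbb E[f(A,w)\mid Ax=u]$ is a polynomial of degree at most $s\Lambda$. Expanding it in the Hermite basis gives $\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}[f\mathcal R]$, where
$$\mathcal R=\sum_{|\mathbf p|+|\mathbf q|\le s\Lambda}\mathbb E[\omega^{\mathbf q-\mathbf p}]\;H_{\mathbf p,\mathbf q}(w)\;\mathbb E_x\overline{H_{\mathbf p,\mathbf q}(Ax)}.$$
The terms are orthogonal under $\mathbb Q$, and the constant term is $1$. By rotation invariance, only terms with $|\mathbf p|=|\mathbf q|$ survive. Put
$$a_j=\sum_{|\mathbf p|=|\mathbf q|=j}|\mathbb E\,\omega^{\mathbf p-\mathbf q}|^2.$$
Let $J=|S\cap S'|$ for two independent supports. Since $|x_S^*x_{S'}|\le J/k$, for every value of $A_F$ we have
$$\|\mathcal R-1\|_{L^2(\mathbb Q)}^2\le\sum_{1\le j\le s\Lambda/2}a_j\,\mathbb E(J/k)^{2j}.\tag{6}$$

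We bound the two factors separately. First, $\Pr(J=l)\le\binom{2k}{l}(2k/M)^l\le e^{-\Lambda l}/l!$, and $l^{2j}e^{-\Lambda l/2}\le(4j/(e\Lambda))^{2j}$. Summing over $l\ge1$ gives
$$\mathbb E(J/k)^{2j}\le2e^{-\Lambda/2}\Big(\frac{4j}{ek\Lambda}\Big)^{2j}.$$

Second, expanding geometric series shows that $\sum_ja_jt^{2j}$ equals the expectation in Lemma 12. Take $t=4j/(k\Lambda)\le2s/k\le1/2$. Then $3m_\varepsilon(kt^2/s+t)\le9m_\varepsilon t\le j$, and so $a_j\le t^{-2j}e^j$.

The $j$th term of (6) is therefore at most $2e^{-\Lambda/2}e^{-j}$, and the sum is at most $3k/\sqrt M$. The function $\mathcal R-1$ has mean zero. Averaging over $A_F$ and applying Cauchy–Schwarz finishes the proof.

*Proof of (c).* Fix $S$, and put $x=x_S$ and $y=Ax$. Then $\|xx^*\|_{(1)}=\|x\|_1^2\ge k$.

If $\varepsilon>0$, let $K$ be as in Section 4.3. If $\varepsilon=0$, let $K$ have an all-ones block on each component of $G-F$ and be zero elsewhere. Since $m_\varepsilon<k$, the coherence size or the component sizes are below $k$. Hence $\|K\|_F^2\le km_\varepsilon$ in both cases.

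The matrix $Y=\operatorname{diag}(y)K\operatorname{diag}(y)^*$ satisfies
$$\mathbb E\operatorname{tr}Y\le n,\qquad\mathbb E\|Y\|_F^2\le2km_\varepsilon,\qquad\mathbb E\|\mathcal P(Y-yy^*)\|_G\le\varepsilon.$$
By Markov's inequality, all three quantities are at most $40$ times these bounds with probability at least $37/40$.

Take a set $T$ of $C_1n$ columns outside $S$, where $C_1\ge160$ is a large constant. With probability at least $39/40$, the submatrix $A^T$ formed by these columns has smallest singular value at least $\sqrt{C_1n/2}$. Let $Z$ be its right pseudoinverse, padded with zero rows outside $T$, and put $X=ZYZ^*$. Then $AXA^*=Y$ and $Xx=0$. Moreover, $\operatorname{tr}X\le80/C_1\le1/2$, and
$$\|X\|_{(1)}\le C_1n\|X\|_F\le2\|Y\|_F\le k/2$$
provided $c\le1/1280$. ∎

For $k\le M^{0.49}$ and fixed $s$, parts (a) and (b) meet at $m_\varepsilon\asymp k\log M$. Together with Proposition 4, this gives the table in Section 1. By Lemma 11, a decoder for $2k$-sparse signals would distinguish the two laws in (b) if it were exact (for $\varepsilon=0$) or had stability constant at most $c/\sqrt\varepsilon$. We record three further consequences.

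**Small eigenvalues.** If $r=r(2\varepsilon)$, then $n\ge C_\varepsilon(k\log M+k\sqrt{r\log M})$ vertices suffice. For vertex-transitive graphs, (b) gives the matching obstruction with $r(\varepsilon)$ in place of $r(2\varepsilon)$. In particular, the rate $k\log M$ survives the presence of order $\log M$ small eigenvalues, so a spectral gap is not needed.

**Running time.** Suppose that $n\ge C_\varepsilon k\log M$, and put $D=k^2\log^2M/(nb_\varepsilon)$. Choosing $s$ optimally in (a) gives programs of size $\operatorname{poly}(N,M)\,e^{O_\varepsilon(D)}$. For $k\le M^{0.49}$ and $D\ge C\log M$, part (b) rules out tests of degree $cD$.

**Expanders.** Any family of bounded-degree expanders, including cubic ones, achieves $N=O(k\log(eM/k))$. This closes the logarithmic gap noted in [2] for the polarization design. Since $\|\nu\|_G\le2\|\nu\|/\sqrt n$, the squared relative error is $O(\mathrm{nSNR}^{-2})$ in the notation of [2], compared with $O(\mathrm{nSNR}^{-2}+\mathrm{nSNR}^{-1})$ there.

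## 5. Conclusion and Future Work

The value of a polarization graph for sparse recovery is measured by the number of vertices to which a typical phase is tied, capped at $k$. For exact data, one counts the component sizes that remain after the worst deletion of $k$ vertices. For noisy data, one uses the coherence size.

Our noisy bounds identify the threshold at small constant noise, but they relate $\varepsilon$ to the noise level only up to powers. A sharper analysis could describe how the threshold for a cycle moves from $k^2$ to $k^{3/2}$ as the noise vanishes. The noise in our obstruction is a correlated phase drift, and independent noise may lead to a different graph parameter.

The range $k\ge\sqrt M$ is not covered by part (b), and results for robust sparse PCA [18] suggest that it behaves differently. It also remains to support part (b) by an average-case reduction, and to replace Algorithm 1 by a method as fast as angular synchronization.
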